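# The Typical Grammar in a Derivational Version Space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, version space, context-free grammars, random partitions, identification in the limit.

**Abstract.** The derivational version space of VanLehn and Ball contains every consistent grammar that can be read off derivation trees for the positive examples. Its members never all agree on an infinite target language. This paper asks whether almost all of them do. For every regular language the answer is yes. If the strings of a certain finite set recur with positive frequency, and negative examples have removed the overgeneral grammars, then all but an exponentially small fraction of the space generates exactly the target. No preference for small grammars is involved. When auxiliary words are allowed, every context-free language can be taught in this way by repeating one finite presentation. Without them, there is a context-free language for which no finite set of examples guarantees a consensus. For every context-free language, however, the correct grammars eventually form at least an inverse polynomial fraction of the space.

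## 1. Introduction

VanLehn and Ball (1987) designed the derivational version space to have as little bias as possible. It is obtained by giving the positive examples derivation trees in every possible way, labelling the nodes in every possible way, and discarding the grammars that generate a negative example. A learner was expected to supply further biases in order to choose among the survivors.

Their footnote 13 considers the possibility that no choice is needed, because the survivors eventually all generate the target language. It reports that Kelly and Glymour refuted this, and concludes that the construction says little about identification in the limit. However, one persistent dissenter is enough to refute unanimity. We ask how many dissenters there are:

- Given:
    - a target language,
    - a long list of positive examples, and
    - enough negative examples to eliminate the overgeneral grammars,
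- Find:
    - the fraction of the derivational version space that generates exactly the target.

If this fraction tends to one, a learner needs no further bias. It can pick a member of the space at random.

The usual counting arguments for generalization do not apply, because the hypotheses grow with the data. In our setting, a sample of total length $n$ produces a space whose typical member has on the order of $n/\log n$ nonterminals. Moreover, we require that member to be right about every string, including strings far longer than any example.

Nevertheless, the fraction often tends to one exponentially fast. We give a sufficient condition, the existence of a finite set of strings called a *lesson*, and show that every regular language satisfies it. Every context-free language satisfies it after auxiliary words are added, and then a fixed finite set of negative examples suffices. We also give a context-free language for which any finite set of examples can be defeated by frequently presenting one more correct, two-letter string.

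Section 2 introduces terminology. Section 3 shows that lessons produce a consensus, and Section 4 treats fixed presentations. Section 5 shows how far the consensus can fail. The last section relates the results to earlier work. The three longer proofs are in appendices.

## 2. Terminology

### 2.1 Triples

The target $L\subseteq\Sigma^+$ is a nonempty context-free language. A *sample* $P$ is a finite list of strings of $L$, called *examples*. Its total length is always denoted by $n$.

A *simple tree* for a string $w$ is an ordered tree whose leaves spell $w$, and in which an only daughter must be a leaf. A node is *free* if it is neither a leaf nor the root. A simple tree has at most $f(w)=2|w|-2$ free nodes. The trees attaining this bound have the shape of derivations in Chomsky normal form, so we call them *Chomsky trees*. A simple tree has fewer than $3|w|$ nodes, so $w$ has at most $64^{|w|}$ simple trees.

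A *triple* for $P$ consists of a simple tree for each example, a partition of all the non-leaf nodes, and the rules read off the trees when the blocks are used as nonterminals. All roots lie in one block, the start symbol $S$. The *derivational version space* is the set of triples that generate no negative example.

Two conventions matter for counting. First, we count triples, which are the objects that VanLehn and Ball's algorithm manipulates. Second, repeated examples receive separate trees, as in their Section 4.2. Their Update routine skips repetitions, but our results depend on keeping them.

A grammar is *sound* if it generates a subset of $L$, and *correct* if it generates $L$. Let $V(P)$ be the set of sound triples. There are finitely many triples, so some finite set of negative examples makes the derivational version space equal to $V(P)$. Further negative examples then have no effect.

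### 2.2 Categories

For a *context* $(l,r)\in\Sigma^*\times\Sigma^*$, put
$$E(l,r)=\{z\in\Sigma^+ : lzr\in L\}.$$
A *category* is an intersection of such sets, the empty intersection being $\Sigma^+$. The *closure* $[Y]$ is the least category containing $Y$. Categories are the concepts of the syntactic concept lattice (Clark, 2015; see also Conway, 1971). Replacing one factor at a time shows that $[Y][Z]\subseteq[YZ]$.

Suppose each nonterminal of a grammar is assigned a set of strings, with $L$ assigned to $S$. A rule is *valid* if the product of the sets and letters on its right side is contained in the set on its left side. An assignment that makes all rules valid is a *typing*. A grammar with a typing is sound.

The *category of a nonterminal* is the closure of the set of strings it derives. If a grammar is sound and $S$ occurs on no right side, then giving the other nonterminals their categories is a typing.

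## 3. Lessons

### 3.1 A repeated lesson produces a consensus

A teacher who presents strings cannot choose their trees or their labels. However, every way of labelling the strings may turn out to involve enough categories to build a grammar for the target.

A *typed tree* for $w$ is a Chomsky tree with $S$ at the root and a category at each free node, all of whose rules are valid. For a finite set $Q$ of strings and a finite set $F$ of categories, let $\Gamma(Q,F)$ be the grammar read off *all* typed trees for strings of $Q$ that use only categories in $F$.

**Definition 1** A finite set $Q\subseteq L$ is a *lesson* if there is a finite set $F$ of categories with the following property. Whenever one typed tree is chosen for each string of $Q$, and $F'$ is the set of members of $F$ occurring in the chosen trees, $\Gamma(Q,F')$ generates $L$.

The rules of the chosen trees need not generate $L$. Only their categories are used.

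**Theorem 1** Let $Q$ be a lesson for $L$, and let $\varepsilon>0$. There is a $c>0$ such that, for all sufficiently large $n$, the following holds. If each string of $Q$ occurs at least $\varepsilon n$ times in $P$, then all but a fraction $e^{-cn}$ of the triples in $V(P)$ are correct.

The remaining examples in $P$ may be arbitrary strings of $L$. The proof is in Appendix 1, and has three parts:

1. Almost every sound triple has $O(n/\log n)$ nonterminals.
2. The copies of the lesson cannot all rely on a small set of nonterminals. Hence each category in a sufficient set $F'$ belongs to $\Omega(n/\log n)$ nonterminals.
3. The lesson has linearly many copies, so its rules connect these nonterminals very thoroughly. Each string derivable from a category is then derived by most of a large set of its nonterminals.

The first two parts also justify the estimate of typical size in the introduction, provided $Q$ has a string of length at least two.

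### 3.2 Every regular language has a lesson

**Theorem 2** Every regular language has a lesson.

*Proof:* A regular language has finitely many categories. Let $F$ consist of all of them. For $F'\subseteq F$, let $\Gamma(F')$ contain every valid rule $X\to YZ$ or $X\to a$ with $X\in F'\cup\{S\}$ and $Y,Z\in F'$.

Construct $Q$ by considering each $F'$ in turn. If $\Gamma(F')$ misses a string of $L$, put one such string in $Q$. For each rule of $\Gamma(F')$ that occurs in a complete derivation, put the string of one such derivation in $Q$.

Now choose typed trees for $Q$, and let $F'$ be their set of categories. The grammar $\Gamma(F')$ generates all of $Q$, so it misses no string of $L$. All its useful rules belong to $\Gamma(Q,F')$, which therefore generates $L$. ∎

The strong law of large numbers gives the following consequence.

**Corollary 1** Let $L$ be regular. Draw examples independently from any distribution on $L$ with full support and finite mean length. With probability one, the fraction of incorrect triples in $V(P)$ tends to zero exponentially in $n$.

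Here the required negative examples can be computed, because inclusion of a context-free language in a regular one is decidable.

## 4. Teaching with a fixed presentation

### 4.1 Tight lessons need finitely many negative examples

So far, the negative examples have been allowed to grow with the sample. This is unnecessary when the lesson satisfies a local form of substitutability (Clark & Eyraud, 2007).

**Definition 2** An occurrence of $y$ in $lyr\in L$ is *tight* if $[\{y\}]=E(l,r)$. A finite set $Q\subseteq L$ is *tight* if $[Q]=L$ and, in each string of $Q$, all occurrences of nonempty proper substrings are tight, except possibly one occurrence of a single letter.

**Theorem 3** Let $Q$ be a tight lesson for $L$. There are a finite set $N$ of negative examples and a $c>0$ with the following property. For large $t$, all but a fraction $e^{-ct}$ of the derivational version space for $N$ and $t$ copies of $Q$ generates exactly $L$.

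*Proof:* Let $N$ contain the strings $lzr\notin L$ for which $z$ is a nonempty substring of a string of $Q$ and $lyr\in Q$ for some nonempty $y$. By Theorem 1, it suffices to find a typing for each triple consistent with $N$.

Assign to each block $B$ the closure $X_B$ of the set of yields of its nodes. Consider a node of $B$ with yield $y$ and context $(l,r)$. If $z$ is the yield of any node of $B$, then the triple generates $lzr$, so $lzr\in L$. Thus
$$[\{y\}]\subseteq X_B\subseteq E(l,r).$$
It follows that $X_B=E(l,r)$ at a tight node. The same holds at a root, since $[Q]=L$.

The rule at an exceptional node has the form $B\to a$ and is valid. At any other node, every daughter but at most one is a letter or is assigned the closure of its own yield. The remaining daughter is assigned only strings accepted by its context. By $[Y][Z]\subseteq[YZ]$, the product for the daughters lies in the mother's set $E(l,r)=X_B$. ∎

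For example, take $L=\{a^kdb^k:k\ge0\}$ and $Q=\{d,\ adb,\ aadbb\}$. A context containing $d$ accepts at most one string. A context $(a^p,b^q)$ accepts the strings $a^idb^j$ with $i-j=q-p$, and these are interchangeable. Also $[\{d\}]=L$, so $Q$ is tight.

Every typed tree for $adb$ contains $A=\{a\}$, $B=\{b\}$, $D=[\{d\}]$, and either $[\{ad\}]$ or $[\{db\}]$. If it contains $T=[\{ad\}]$, then $\Gamma(Q,F')$ contains
$$S\to d\mid TB,\qquad T\to AD,\qquad D\to d\mid TB,\qquad A\to a,\qquad B\to b.$$
The other case is symmetric, so $Q$ is a lesson. Repeating three strings, with a fixed set of negative examples, makes almost the whole space agree on a nonregular language.

### 4.2 Auxiliary words suffice for every context-free language

**Theorem 4** For every context-free $L\subseteq\Sigma^+$, there is a language $L'$ over a larger alphabet such that $L'\cap\Sigma^+=L$ and $L'$ has a tight lesson.

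The proof is in Appendix 2. By Theorem 3, one finite presentation, with its positive examples repeated, makes almost every member of the space generate exactly $L$ over the original alphabet.

The auxiliary words name the nonterminals of a grammar, much as the anchors of Clark and Fijalkow (2020) do, and the lesson displays that grammar's rules. The learner knows nothing of this convention. It only picks a consistent triple at random.

## 5. The limits of consensus

### 5.1 Correct examples can prevent learning

Over the alphabet $\{a,b,\#,x\}$, let $J$ be the set of all strings containing $x$, and put
$$L^*=\{a^kb^k:k\ge1\}\ \cup\ \#a^+\ \cup\ \#b^+\ \cup\ J.$$

Suppose that $\#x$ is presented very often. The nodes above its $x$ then supply many nonterminals. These can also be used for runs of $a$'s or of $b$'s, but not for strings in $a^+b^+$. There are therefore a great many ways to derive each example $a^kb^k$ without recursion, and recursive grammars are outnumbered.

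**Theorem 5** For every finite $Q\subseteq L^*$, there is a finite list $P_0$ containing $Q$ with the following property. If $P$ consists of sufficiently many copies of $P_0$, then at most a fraction $n^{-1/3}$ of $V(P)$ is correct.

The proof is in Appendix 3. Thus no finite subset of $L^*$ satisfies the conclusion of Theorem 1, and Theorem 2 does not extend to all context-free languages.

### 5.2 Correct grammars are never exponentially rare

The polynomial decay in Theorem 5 is the worst kind of failure possible.

**Theorem 6** For every context-free $L$, there are a finite list $P_0$ and a constant $d$ such that at least a fraction $n^{-d}$ of $V(P)$ is correct whenever $P$ contains $P_0$ and $n\ge2$.

*Proof:* Call a triple *plain* if its root block has no free node. Any triple can be made plain by moving the free nodes of its root block, if there are any, into one new block. This *splitting* cannot enlarge the language, and each plain triple has at most $2n$ preimages. If $Z(P)$ counts the plain sound triples, then
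$$Z(P)\le|V(P)|\le2nZ(P).$$

Take a Chomsky normal form grammar for $L$ without useless rules and without $S$ on any right side. For each rule, choose a complete derivation tree using it. Let $P_0$ list their yields, with total length $n_0$, and let $P'$ be the rest of $P$.

Each plain sound triple for $P'$ extends to a correct triple for $P$ by adding the chosen trees, labelled with fresh nonterminals. So there are at least $Z(P')$ correct triples. Conversely, a triple for $P'$ has at most $64^{n_0}(2n)^{2n_0}$ extensions, so $Z(P)\le64^{n_0}(2n)^{2n_0}Z(P')$. ∎

## 6. Conclusions

The convergence conjecture that Kelly and Glymour refuted becomes true for a large class of targets when "all" is replaced by "almost all" and examples recur. The closest earlier results are of three kinds:

- Dupont, Miclet and Vidal (1994) describe the partition lattice for finite automata and show when it contains the target. This establishes that a correct member exists.
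- García, Vázquez de Parga, Álvarez and Ruiz (2008) show that, given a suitable sample, merging states until no further merge is possible identifies a regular language, whatever the order of merging. The finiteness argument in Theorem 2 follows the same idea. Their result concerns the maximal members of the space, whose size is bounded in terms of the target. Theorem 1 concerns almost all members, whose size is unbounded, and it applies beyond regular languages.
- Buzaglo et al. (2024) show that a random interpolating neural network has small error if a narrow teacher network exists. Theorem 6 resembles their method of planting the teacher inside a larger hypothesis. Their hypothesis space is fixed before the sample is drawn, and their conclusion is approximate. Our space is built from the sample, and our conclusion is exact equality of languages.

Some questions remain open. We have not shown that a lesson is necessary for the conclusion of Theorem 1. Theorem 5 uses finitely many distinct examples, so it does not decide whether Corollary 1 holds for every context-free language. We have also not treated the measure that counts each distinct rule set once.

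## References

Buzaglo, G., Harel, I., Shpigel Nacson, M., Brutzkus, A., Srebro, N., & Soudry, D. (2024). How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In *Proceedings of the International Conference on Machine Learning*. arXiv:2402.06323.

Clark, A. (2015). The syntactic concept lattice: Another algebraic theory of the context-free languages? *Journal of Logic and Computation*, *25*, 1203–1229.

Clark, A., & Eyraud, R. (2007). Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, *8*, 1725–1745.

Clark, A., & Fijalkow, N. (2020). Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, *8*, 409–422.

Conway, J. H. (1971). *Regular algebra and finite machines.* London: Chapman and Hall.

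Dupont, P., Miclet, L., & Vidal, E. (1994). What is the search space of the regular inference? In *Grammatical inference and applications* (pp. 25–37). Berlin: Springer.

Engelfriet, J. (1992). An elementary proof of double Greibach normal form. *Information Processing Letters*, *44*, 291–293.

García, P., Vázquez de Parga, M., Álvarez, G. I., & Ruiz, J. (2008). Universal automata and NFA learning. *Theoretical Computer Science*, *407*, 192–202.

Stam, A. J. (1983). Generation of a random partition of a finite set by an urn model. *Journal of Combinatorial Theory, Series A*, *35*, 231–240.

VanLehn, K., & Ball, W. (1987). A version space approach to learning context-free grammars. *Machine Learning*, *2*, 39–74.

## Appendix 1. Proof of Theorem 1

Throughout, $n$ is sufficiently large, $\kappa=n/\ln n$, and $q=\lceil\kappa\rceil$. Let $m<2n$ be the sum of $f(w)$ over the examples.

We replace partitions by labels, following Stam (1983). A *parse* is a simple tree with $S$ at the root and labels from $\{1,\dots,K\}$ at the free nodes. A *$K$-labelling* gives a parse to each example. Let $W_K(P)$ be the set of $K$-labellings whose grammars are sound.

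Give each $K$-labelling the weight $1/(e\,K!)$. A plain triple with $j$ non-root blocks arises from $K!/(K-j)!$ labellings for each $K\ge j$, so their total weight is one. Hence the sound labellings have total weight $Z(P)$. Choosing one in proportion to its weight produces a uniformly random plain sound triple. Probabilities refer to this choice unless stated otherwise.

**Lemma 1** There is a $\beta$, depending only on $L$, such that $K\le\beta\kappa$ with probability at least $1-e^{-n}$.

*Proof:* Take a Chomsky normal form grammar for $L$ with $k$ nonterminals, and give each nonterminal $q$ labels. Fix a derivation of each example, and let each free node take any label of its nonterminal. All these labellings are sound, so
$$Z(P)\ge\frac{\kappa^m}{e\,(kq)!}\ge\kappa^me^{-2kn}.$$

If $K=y\kappa$ with $y\ge1$, there are at most $64^ny^{2n}\kappa^m$ $K$-labellings. Also $K!\ge(K/e)^K\ge e^{yn/2}$. So this value of $K$ has probability at most $(64e^{2k}y^2e^{-y/2})^n$.

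Choose $\beta\ge8$ so that this is at most $e^{-yn/4}=n^{-K/4}$ for all $y\ge\beta$. The sum over $K>\beta\kappa$ is at most $2e^{-\beta n/4}\le e^{-n}$. ∎

**Definition 3** A set of examples is *$\gamma$-spread* in a labelling if, for every set $R$ of at most $\gamma\kappa$ labels, one of these examples has a Chomsky parse that avoids $R$.

Copies of a one-letter string are always spread. For a longer string $w$, write $f=f(w)$. If $K\le\beta\kappa$ and $|R|\le\gamma\kappa$, the number of parses of $w$ that use $R$ or are not Chomsky is at most
$$64^{|w|}(1+f\gamma\kappa)(\beta\kappa)^{f-1}\le C_w\gamma\kappa^f,\tag{1}$$
where $C_w$ depends only on $L$ and $w$.

**Lemma 2** There is a $\gamma>0$, depending only on $L$, $w$ and $\varepsilon$, such that any given set of at least $\varepsilon n$ copies of $w$ is $\gamma$-spread with probability at least $1-2e^{-n}$.

*Proof:* Assume $|w|\ge2$. Let the set have $r$ members, and let $P'$ be the rest of the sample. For $K\le\beta\kappa$, bound (1) shows that the set fails to be spread in at most
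$$2^K(C_w\gamma\kappa^f)^r\,|W_K(P')|$$
sound $K$-labellings.

On the other hand, fix a Chomsky tree for $w$ and give each of its free nodes $q$ fresh labels. Label the $r$ copies accordingly. The new rules derive only $w$ from $S$, so every member of $W_K(P')$ has at least $\kappa^{fr}$ extensions in $W_{K+fq}(P)$. Since $(K+fq)!/K!\le n^{fq}\le e^{2fn}$,
$$Z(P)\ge\kappa^{fr}e^{-2fn}\sum_{K\le\beta\kappa}\frac{|W_K(P')|}{e\,K!}.$$

The probability of failure with $K\le\beta\kappa$ is therefore at most $2^{\beta\kappa}e^{2fn}(C_w\gamma)^r$. This is below $e^{-n}$ for small enough $\gamma$. Lemma 1 covers larger $K$. ∎

We now prove the theorem. If $Q$ has only one-letter strings, then $L=Q$ and every sound triple is correct. Otherwise the set $F$ of Definition 1 is nonempty. By the lemmas, there is a $\gamma>0$ such that, except with probability $O(e^{-n})$, we have $K\le\beta\kappa$ and the copies of each string of $Q$ are $\gamma$-spread.

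*Finding enough categories.* Consider such a labelling. Call a category *abundant* if at least $g=\lceil\gamma\kappa/|F|\rceil$ labels have that category. At most $\gamma\kappa$ labels have a category in $F$ that is not abundant. Each string of $Q$ has a Chomsky parse avoiding those labels, and replacing labels by their categories turns it into a typed tree.

Since $Q$ is a lesson, there is a set $F'\subseteq F$ of abundant categories such that $\Gamma=\Gamma(Q,F')$ generates $L$. For each $X\in F'$, select a set $\Lambda_X$ of $g$ labels of category $X$.

*Fixing the selection.* Now fix $K\le\beta\kappa$, a set $F'$ for which $\Gamma$ generates $L$, and disjoint sets $\Lambda_X$ of size $g$. For each $K$ there are at most $2^{|F|}(|F|+1)^K=e^{o(n)}$ choices.

Let $U\subseteq W_K(P)$ consist of the labellings that have some typing which assigns $X$ to every label in $\Lambda_X$, for all $X\in F'$. We have just shown that these sets $U$ cover all but probability $O(e^{-n})$. It suffices to prove that an exponentially small fraction of each nonempty $U$ is incorrect.

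Take any member of $U$ and any example. Replace its parse by a typed tree over $F'$ in which each node of category $X$ receives any label of $\Lambda_X$. The result is still in $U$, because the same typing works.

*Boxes.* A *box* for a rule $X\to YZ$ of $\Gamma$ is a triple of subsets of $\Lambda_X,\Lambda_Y,\Lambda_Z$, each of size at least $g/2$. Boxes for $S\to YZ$ and $X\to a$ are defined in the same way, with two subsets and one subset respectively. A parse *hits* the box if it uses an instance of the rule with labels in the respective subsets.

Fix a box. Its rule occurs in a typed tree over $F'$ for some $w\in Q$, and at least $g^{f(w)}/8$ labelled versions of that tree hit the box. Choose a member of $U$ uniformly, and condition on all parses except that of one copy of $w$. This copy hits the box with probability at least
$$\frac{g^{f(w)}}{8\cdot64^{|w|}(\beta\kappa)^{f(w)}}\ge p,$$
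where $p>0$ is independent of $n$ and of the box. Hence all copies of $w$ miss the box with probability at most $(1-p)^{\varepsilon n}$. There are $O(8^K)=e^{o(n)}$ boxes. So all but a fraction $e^{-p\varepsilon n+o(n)}$ of $U$ hits every box.

*Hitting every box implies correctness.* We claim that if $X\in F'$ derives $z$ in $\Gamma$, then more than half of $\Lambda_X$ derives $z$. The proof is by induction on the derivation.

Suppose the derivation begins with $X\to YZ$, where $Y$ derives $z_1$ and $Z$ derives $z_2$. If the claim failed, the following sets would form a box:

- the labels of $\Lambda_X$ that do not derive $z=z_1z_2$;
- the labels of $\Lambda_Y$ that derive $z_1$;
- the labels of $\Lambda_Z$ that derive $z_2$.

A rule in this box gives a contradiction. The base case $X\to a$ is the same argument with only the first set.

Using the claim and the boxes for rules $S\to YZ$, we see that $S$ derives every string of $L$ of length at least two. The one-letter strings of $L$ belong to $Q$ and are derived directly.

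Thus an exponentially small fraction of the plain sound triples is incorrect. Finally, splitting the root block, as in Section 5.2, maps incorrect sound triples to incorrect plain sound triples, at most $2n$ to one. This completes the proof. ∎

## Appendix 2. Proof of Theorem 4

We use double Greibach normal form: every context-free language without the empty string has a grammar in which each right side begins and ends with a terminal, a single terminal being allowed (see Engelfriet, 1992).

Eliminate the one-letter rules by substituting them in all possible ways. The resulting grammar generates $L\setminus\Sigma$ from its start symbol $A_0$. Replace each occurrence of a terminal $a$ by a fresh nonterminal whose only rule produces $a$. Finally, replace each rule $A\to X_1\cdots X_k$ with $k\ge2$ by the rules $R_j\to R_{j-1}X_j$ for $2\le j\le k$. Here $R_1=X_1$, $R_k=A$, and the other $R_j$ are fresh.

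The resulting grammar $H$ has two properties:

- (a) In a rule $X\to YZ$, the symbol $Y$ occurs nowhere else on a right side. Either $Z$ also occurs nowhere else on a right side, or this is the only rule for $X$.
- (b) No nonterminal derives, in one or more steps, a form that begins or ends with itself.

Add the nonterminals of $H$ to the alphabet, together with a marker $\#_X$ for each nonterminal $X$. Let $D(X)$ be the set of forms derivable from $X$ in zero or more steps. Put
$$L'=(L\cap\Sigma)\ \cup\ D(A_0)\ \cup\ \bigcup_X\#_XD(X)\#_X.$$
Then $L'\cap\Sigma^+=L$. Let $Q$ contain:

- the strings of $L\cap\Sigma$;
- $A_0$ and the right sides of its rules;
- $\#_XX\#_X$ for each nonterminal $X$;
- $\#_X\alpha\#_X$ for each rule $X\to\alpha$.

We need two facts about a rule $X\to YZ$.

1. *Each set $D(X')$ is closed under contracting $YZ$ to $X$.* In a derivation tree for a form containing $YZ$, the mother of $Y$ is $X$, by (a). The sister of $Y$ is a $Z$ that derives a form beginning with $Z$. By (b), it is unexpanded.
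2. *If $Yz\in D(X)$ then $z\in D(Z)$, and if $zZ\in D(X)$ then $z\in D(Y)$.* In the first case, the mother of $Y$ is an $X$ on the leftmost branch, so it is the root by (b). In the second case, the root uses $X\to YZ$, either because $X$ has no other rule or by the same argument on the rightmost branch. Its daughter $Z$ is unexpanded by (b).

Thus $L'$ is closed under applying rules of $H$ and under contracting their binary right sides.

*The set $Q$ is tight.* Consider $\#_X\alpha\#_X$, where $\alpha$ is $X$ or a right side $YZ$ of $X$. The context of a lone marker accepts only that marker, by fact 1 and (b).

Any other proper substring consists of $\alpha$, $Y$ or $Z$, possibly with an adjacent marker. By the definition of $L'$ and fact 2, a string accepted by its context consists of a member of $D(X)$, $D(Y)$ or $D(Z)$ respectively, with the same marker if there was one. Such a string is obtained from the original substring by contraction and rule applications. It can therefore replace that substring in every context, so the occurrence is tight. The same argument covers the right sides of $A_0$.

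In $\#_Xa\#_X$, for a rule $X\to a$, we have $D(X)=\{X,a\}$, so the lone markers are again tight. The substrings $\#_Xa$ and $a\#_X$ have only one context each, so they are tight. The middle letter is the permitted exception.

Finally, $\#_XX\#_X$ is accepted only by the empty context, so $[Q]=L'$.

*The set $Q$ is a lesson.* Let $F$ consist of the categories $\{\#_X\}$, $D(X)$, $\#_XD(X)$ and $D(X)\#_X$, for all $X$. By tightness, every typed tree for $\#_XX\#_X$ contains the first two and one of the last two.

These categories provide typed trees for all strings of $Q$. Consequently, $\Gamma(Q,F')$ contains:

- $D(X)\to X$ for each $X$;
- $D(X)\to D(Y)D(Z)$ or $D(X)\to a$ for each corresponding rule of $H$;
- rules deriving $\#_XD(X)\#_X$ from $S$;
- $S\to D(Y)D(Z)$ for each rule $A_0\to YZ$;
- $S\to z$ for each one-letter string $z\in Q$.

These rules generate $L'$. ∎

## Appendix 3. Proof of Theorem 5

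We use the notation of Appendix 1, with $L=L^*$. Enlarge $Q$ to contain $ab$, $\#a$ and $\#\#x$, and let $\ell$ be its greatest string length.

The sample consists of $t$ copies of $Q$, called the *$Q$-examples*, and $Mt$ further copies of $\#x$, called *fillers*. The constant $M$ is chosen last, and is large enough that $Mt\ge n/4$. None of the constants $\beta,\gamma_0,\gamma,\eta,\delta,C,C',C_1$ below depends on $M$. We let $t$ grow with $M$ fixed, so $\kappa=o(t)$.

**Lemma 3** If $lyr\in L^*$ has no $x$ and $lr$ is nonempty, then only finitely many categories $X$ satisfy $y\in X\subseteq E(l,r)$.

*Proof:* Every category contains $J$. A context containing $x$ accepts everything, and the empty context accepts $L^*$. Let $T_j$ be the set of nonempty strings in $a^*b^*$ with $j$ more $a$'s than $b$'s. For any other context, the accepted strings outside $J$ form one of the following sets:
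$$\emptyset,\quad\text{a singleton in }a^+\cup b^+,\quad T_j,\quad T_j\cup\#b^*,\quad\#a^*,\quad a^+,\quad b^+,\quad a^+\cup b^+.$$
The $T_j$ are disjoint. If $y$ has no $\#$, only finitely many listed sets contain it. Otherwise $E(l,r)\setminus J$ is $\#a^*$ or some $T_j\cup\#b^*$, and the listed sets containing $y$ have only finitely many intersections with it. ∎

Call a sound labelling *rich* if $K\le\beta\kappa$ and every string of $Q$ has a typed tree each of whose categories belongs to at least $\delta\kappa$ labels.

**Lemma 4** For some $\delta>0$, the labelling is rich with probability $1-O(e^{-t})$.

*Proof:* By Lemmas 1 and 2, we may assume that $K\le\beta\kappa$ and that the fillers are $\gamma_0$-spread. Condition on $K$ and on the parses of the fillers. The other parses are then uniform among the sound completions.

More than $\gamma_0\kappa$ labels occur directly above $x$ in fillers, and more than $\gamma_0\kappa$ occur directly above $\#$. The two sets are disjoint because $\#\#\notin L^*$. Assign $\{\#\}$ to the labels of the second set. Divide the first set into $2\ell+1$ nearly equal groups, and assign them
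$$J,\qquad J\cup\{a^j\},\qquad J\cup\{b^j\}\qquad(1\le j\le\ell).$$
All filler rules are valid under this assignment.

Every string of $Q$ has a Chomsky tree that is valid for these sets. The strings $a^kb^k$, $\#a^k$ and $\#b^k$ are divided at the root into their two runs. A string containing $x$ is built outward from that $x$, one letter at a time, with $J$ along the path. So there are at least $(\eta\kappa)^{m'}$ sound completions, where $\eta=\gamma_0/(4\ell+2)$ and $m'=t\sum_{w\in Q}f(w)$.

By (1), at most $2^K(C\gamma)^t\kappa^{m'}$ completions fail to $\gamma$-spread the copies of a given $w\in Q$. For small enough $\gamma$, all strings of $Q$ are therefore spread with probability $1-O(e^{-t})$.

Let $F$ consist of $J$ and the categories that Lemma 3 allows for proper substrings of the $x$-free strings of $Q$. Put $\delta=\gamma/|F|$, and call a category abundant if at least $\delta\kappa$ labels have it. As in Appendix 1, each string of $Q$ has a typed tree whose categories in $F$ are all abundant.

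For an $x$-free string, every category in this tree lies in $F$, as required. In particular, $ab$ and $\#a$ supply abundant categories containing $a$, $b$ and $\#$. The node above $x$ in $\#\#x$ has category $J$, since its context accepts only $J$. So $J$ is abundant too. Building outward from $x$ now gives the required trees for the remaining strings. ∎

Call a block *isolated* if it contains no node of a filler.

**Lemma 5** In a correct triple, the root block contains no free node of a filler. Moreover, some example has two free nodes that lie in isolated blocks.

*Proof:* If a free node of a filler were in the root block, the triple would generate $\#$ or $\#\#a$. Neither is in $L^*$.

The triple generates every $a^kb^k$. Pumping a long derivation gives a cycle $A\Rightarrow^+a^pAb^p$ with $p\ge1$. By going round the cycle again, we see that each nonterminal $A'$ on it occurs in a sentential form $a^iA'b^j$ with $i,j\ge1$, and derives a string $z\in a^+b^+$.

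None of $a^i\#ab^j$, $a^i\#b^j$ and $\#z$ belongs to $L^*$. Therefore $A'$ is not $S$, does not lie directly above $\#$ in a filler, and does not lie directly above $x$ in a filler. So $A'$ is isolated. Any rule on the cycle supplies the two nodes. ∎

It remains to count. Split the root block of a correct triple. Mark the new block, if there is one, and the blocks of the two nodes from Lemma 5. The result is a plain sound triple with $j\in\{1,2,3\}$ marked isolated blocks, in which some example has two marked nodes. Each result comes from at most four correct triples.

We bound the total weight of the corresponding labellings, each taken with its set $R$ of marked labels. A labelling has $O(n^3)$ possible markings. By Lemma 4, labellings that are not rich contribute $O(n^3e^{-t})Z(P)$.

For rich labellings, fix $K$ and $j$. By symmetry we may take $R$ to be the last $j$ labels and multiply by $\binom Kj$. Let $I$ be the set of examples that use $R$. These are $Q$-examples. Put $s=|I|$, and let $m_I$ be the sum of $f(w)$ over $I$.

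Fix parses outside $I$ that avoid $R$ and have a rich completion. We compare two ways of completing them.

- At most $s(C')^s\kappa^{m_I-s-1}$ completions have every example of $I$ using $R$ and one example using it twice.
- At least $(\delta\kappa/2)^{m_I}$ completions belong to $W_{K-j}(P)$. To obtain them, keep the typing of the rich completion. Give each example of $I$ its typed tree of abundant categories, and choose labels of those categories outside $R$.

Summing over the fixed parses, the number of rich marked labellings with this $I$ is at most
$$\frac{s}{\kappa}\left(\frac{C_1}{\kappa}\right)^s|W_{K-j}(P)|.$$
There are at most $(|Q|t)^s/s!$ sets $I$ of size $s$. The sum over $I$ is therefore at most $(\lambda e^\lambda/\kappa)\,|W_{K-j}(P)|$, where
$$\lambda=\frac{C_1|Q|t}{\kappa}\le\frac{C_1|Q|}{2M}\ln n.$$

Since $\binom Kj/K!\le1/(K-j)!$, summing the weights over $K$ and $j$ gives at most $3(\lambda e^\lambda/\kappa)Z(P)$.

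Choose $M\ge C_1|Q|$, so that $e^\lambda\le\sqrt n$. Because $Z(P)\le|V(P)|$, the fraction of correct triples is $O(\ln^2n/\sqrt n)$. This is at most $n^{-1/3}$ for large $t$, which completes the proof. ∎
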